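# Sampling for Subpolynomial-Time Network Simplex Pivots

Claude

*Autonomous unpublished manuscript*

We give a randomized rule for the primal network simplex algorithm that selects and performs pivots in expected amortized time $\Lambda=2^{O(\sqrt{\log m\log\log m})}=m^{o(1)}$ on networks with $m$ arcs and finite capacities, counting arithmetic operations at unit cost. This improves Eppstein's bounds of $O(\sqrt m)$ for minimum-cost flow and $\tilde O(m^{2/3})$ for generalized flow. For integer minimum-cost flow with costs and capacities bounded by $W$, the first $P$ pivots take expected time $(P+m\log W)\Lambda$, for every $P$. For generalized flow with a strictly feasible solution, $\log W$ is replaced by a term logarithmic in the feasibility margin and the accuracy reached. We also show that a comparable bound for the dual network simplex algorithm, under any pivot rule, would detect negative triangles in almost quadratic time.

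**Keywords:** network simplex; generalized flow; pivot rules; random sampling

## 1. INTRODUCTION

The network simplex algorithm solves a flow problem by a sequence of exchanges in a spanning tree [1]. Once an entering arc is known, dynamic trees carry out the exchange in logarithmic time [12, 17]. The expensive step is *pricing*, the search for an entering arc. One exchange can alter the reduced costs of a constant fraction of the arcs, and afterward there may be only one arc that improves the flow.

In this paper, we show that pricing needs only subpolynomial amortized time. This holds even for generalized flows, in which arcs multiply the flow passing through them by arbitrary factors.

### 1.1. Time per Pivot

Eppstein [10] asked for pivot rules that are fast however few pivots a run turns out to need. Using Frederickson's tree clustering [11], he implemented Dantzig's rule in time $O(\sqrt m)$ per pivot for minimum-cost flow and $\tilde O(m^{2/3})$ for generalized flow. He also proposed choosing candidate arcs and contracting the tree recursively [10, Section 4]. He expected this to take logarithmic time per pivot in practice, but had no worst-case proof.

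Logarithmic amortized bounds are known in a weaker sense. Goldberg, Grigoriadis, and Tarjan [12] obtained one for maximum flow, and Tarjan [18] obtained one for Orlin's minimum-cost flow rule [16]. These analyses spread the work over a worst-case pivot count of order at least $nm$, where $n$ is the number of vertices. For a run of $O(m)$ pivots, they guarantee nothing better than $n$ operations per pivot.

Minimum-cost flows can now be computed in almost-linear and even near-linear time [6, 19], and high-accuracy generalized flows in time $\tilde O(m+n^{3/2})$ for polynomially bounded data [13]. Those algorithms do not produce simplex pivots, and we do not use them.

### 1.2. New Results

Throughout, $\Lambda$ denotes a bound of the form $2^{O(\sqrt{\log m\log\log m})}$. Arithmetic operations, comparisons, and random choices take unit time.

Our rule draws a nonbasic arc with probability proportional to a weight times the absolute value of its reduced cost. If the arc improves the flow, we pivot on it and raise its weight. Otherwise, we may lower its weight. We prove that, apart from a start-up term, a constant expected number of draws per pivot suffices (Theorem 1). This part applies to any linear program with bounded variables. For programs with at most two nonzeros per column, we show how to make each draw exactly, in expected amortized time $\Lambda$ (Theorem 2). We obtain the following bounds, from any feasible starting basis and for every $P$.

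* **Minimum-cost flow** (Theorem 4). With integer data, and costs and capacities bounded by $W$, the expected time to make $P$ pivots or halt at an optimum is $(P+m\log W)\Lambda$. Orlin's $O(nm\log(nW))$ bound on the number of pivots can be kept at the same time.
* **Generalized flow** (Theorem 3). Suppose that capacities are finite and that some feasible flow stays away from both bounds of each arc by a fraction $\sigma$ of its capacity. The expected time to make $P$ pivots, or to come within $\varepsilon$ times that flow's optimality gap, is $(P+m\log(1/(\sigma\varepsilon)))\Lambda$. There is no further dependence on the multipliers.

This proves the bound that Eppstein hoped for, with $m^{o(1)}$ in place of a logarithm and with a new rule in place of Dantzig's. We then show that the dual algorithm faces an obstacle that no choice of rule removes. Time $m^{o(1)}$ per dual pivot, with almost-linear start-up, would detect negative triangles in $N$-vertex graphs with polynomially bounded integer weights in time $N^{2+o(1)}$ (Theorem 5).

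Several of our ingredients have precedents. Reweighted sampling for linear programming goes back to Clarkson [7]. Closer to our rule is the reweighting of residual arcs to balance cuts, used for maximum flow by Li [14] and by Li and Wice [15]. Our data structure alternates contraction with arc reduction, as do those of [5, 6, 9]. Its analysis uses the entropy method for random walks [3]. We handle adaptivity by making the output independent of the internal randomness, a device familiar from interior point data structures [4]. Jiang et al. [13] give a sampler for two-sparse matrices whose queries read an explicit vector of $n$ potentials. Our potentials are implicit in a changing basis.

## 2. CLUSTERING

We write all flow problems in the form
$$\min\ c\cdot x\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u. \tag{1}$$
Here $A$ is an $n\times m$ matrix of rank $n$ with at most two nonzeros per column, and $0<u_e<\infty$. Rows are vertices and columns are arcs. A column with one nonzero is a loop. An ordinary connected network takes this form when the row of a root vertex is deleted. We assume that $m$ exceeds a suitable constant. Logarithms are binary unless written $\ln$.

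A basis $(T,L,U)$ consists of the basic arcs $T$, the nonbasic arcs $L$ at zero, and the nonbasic arcs $U$ at capacity. Each component of $T$ is a tree plus one extra arc, possibly a loop. The *potentials* $\pi$ are determined by requiring the reduced cost $\bar c_e=c_e-\sum_vA_{ve}\pi_v$ to vanish on $T$. An *exchange* replaces one arc of $T$ to give another basis.

As in [10, Section 6], we store the trees in a dynamic tree structure [17] and keep the extra arcs separately. An exchange then needs $O(1)$ links and cuts. The following operations take amortized time $O(\log m)$.

* *Relating and evaluating potentials.* Each tree arc defines an invertible affine map between the potentials of its ends. Composing these maps along a path expresses one potential in terms of another in the same tree. The extra arc supplies the equation that determines their values.
* *Performing a pivot.* The flow changes on $O(1)$ tree paths and $O(1)$ other arcs. Along each path, the change is determined by one scalar. Each path segment stores the feasible interval for this scalar and a pending increment. Ties for the leaving arc are broken by index.

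**Definition 1.** *A* term *is an affine expression $f=\gamma+a\pi_v+a'\pi_{v'}$. It has two* ports, *one at $v$ with coefficient $a$ and one at $v'$ with coefficient $a'$. These ports are* mates. *Coefficients may be zero and $v$ may equal $v'$. We write $|f|$ for the absolute value of $f$ at the current potentials, and $\|F\|=\sum_{f\in F}|f|$ for a multiset $F$ of terms.*

We fix the parameters
$$\rho=2^{\lceil\sqrt{\log m\log\log m}\rceil},\qquad \ell=\lceil32\ln(2m^2)\rceil,\qquad D=\lceil c_0\rho\log^2m\rceil,\qquad \kappa=128\rho\ell D,$$
where $c_0$ is a sufficiently large constant.

Represent each tree by an Euler tour, listing each vertex once and each arc twice [18]. All arcs of the tree path between two vertices occur between those vertices in the list.

**Definition 2.** *The ports of a set of $k$ terms are divided into* clusters *as follows.*

1. *A component of $T$ holding at least one but fewer than $\kappa$ ports forms one* small *cluster. The arcs of this cluster are all arcs of the component.*
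2. *In any other component, the ports are sorted by tour position and cut into runs of $\kappa$, the last possibly shorter. Each run is a* large *cluster. Its arcs are those listed between its first and last ports. Its* reference vertex *is the vertex of its first port.*

*A cluster is* intact *until one of its arcs leaves the basis.*

Each cluster has at most $\kappa$ ports, each arc belongs to at most two clusters, and there are at most $4k/\kappa$ large clusters. In an intact small cluster, the potentials are constant. In an intact large cluster, they are fixed affine functions of the potential of the reference vertex.

Introduce one variable for each large cluster, and substitute these constants and affine functions into the terms. Assign the ports of small clusters to one additional variable, with coefficient zero and an arbitrary reference vertex. This gives each term a *contracted form*, over a set of
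$$N\le 4k/\kappa+1 \tag{2}$$
variables. We evaluate each variable as the potential of its reference vertex, so an affine expression in two variables is again a term. A term has the same value as its contracted form while both of its clusters are intact.

With the tours stored in balanced trees, the clusters and contracted forms can be found in time $O(k\log m)$. If we leave this copy of the tours unchanged during later exchanges, we can find the clusters containing a leaving arc by binary search, in time $O(\log m)$.

## 3. SAMPLING RULE

Nothing in this section uses the sparsity of $A$.

Each arc $e$ has two *slacks*, $x_e/u_e$ and $1-x_e/u_e$. Denote the $2m$ slacks by $z_j(x)$. A basis assigns a *price* $r_j$ to each of them. The first slack of an arc in $L$ has price $u_e\bar c_e$, the second slack of an arc in $U$ has price $-u_e\bar c_e$, and all other prices are zero. An arc may enter exactly when one of its slacks has negative price. If $\hat x$ is the basic flow, then every feasible $x$ satisfies
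$$c\cdot x-c\cdot\hat x=\sum_e\bar c_e(x_e-\hat x_e)=\sum_jr_jz_j(x). \tag{3}$$

The *sampling rule* keeps an integer *height* $h_j$ for each slack, initially zero, and repeats the following steps.

1. Draw a slack $j$ with probability proportional to $2^{-h_j}|r_j|$.
2. If $r_j<0$, pivot on its arc and replace $h_j$ by $\max(h_j-1,0)$.
3. If $r_j>0$, the draw *fails*. Increase $h_j$ by one with probability $1/2$.

After every $m$ draws, we examine all prices and halt if none is negative. We also halt if all prices are zero.

By (3), the slacks of one cheap feasible flow have nonpositive inner product with the prices of every more expensive basis. The next theorem shows that such a vector, if its entries are not too small, limits the number of failures. The vector appears only in the analysis.

**Theorem 1.** *Let $0<\delta\le1$ and $w\in[\delta,2]^{2m}$. Call a basis* admissible *if it has a negative price and $\sum_jw_jr_j\le0$. The expected number of draws until the sampling rule has either made $P$ pivots or reached an inadmissible basis is at most $5P+4m\log(2/\delta)$.*

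**Proof.** Let $\Phi=\sum_jw_j2^{h_j}$, which is initially at most $4m$. Let $Z=\sum_j2^{-h_j}|r_j|$. If heights were allowed to become negative, drawing $j$ would change $2^{h_j}$ by $\operatorname{sign}(r_j)2^{h_j}/2$ in expectation. At an admissible basis, the expected change in $\Phi$ would then be
$$\sum_j\frac{2^{-h_j}|r_j|}{Z}\cdot\frac{\operatorname{sign}(r_j)\,w_j2^{h_j}}{2}=\frac1{2Z}\sum_jw_jr_j\le0.$$
Holding a height at zero adds at most $w_j/2\le1$ to this change, and happens only during a pivot. Hence $\Phi$ minus the number of pivots is a supermartingale.

Stop as in the statement, or after $s$ draws if that is sooner. At this bounded stopping time, $\mathbf E\,\Phi\le4m+P$. Concavity of the logarithm, applied first to the sum and then to the expectation, gives
$$\mathbf E\sum_jh_j\le2m\log\frac{4m+P}{2m\delta}\le2m\log\frac2\delta+P.$$
The number of height increases is at most $\sum_jh_j+P$. The expected number of failures is twice the expected number of increases, so it is at most $4m\log(2/\delta)+4P$. Add the at most $P$ successful draws and let $s\to\infty$. ∎

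## 4. RANDOM WALKS

Contraction reduces the number of variables but not the number of terms. We now express most of the terms through a much smaller family. All terms in this section are contracted forms, and all identities are between formal affine expressions.

**Definition 3.** *A* routing *of a set of terms consists of a family of* walks *and a subset of* covered *terms, with the following properties.*

1. *Each walk $\omega$* traverses *a list $f_1,f_2,\dots$ of the given terms, and has a term $g_\omega=\sum_i\lambda_if_i$ with all $|\lambda_i|\le1$.*
2. *The two ports of each covered term $f$ are assigned walks $\omega$ and $\omega'$ such that*
$$f=\alpha g_\omega+\alpha'g_{\omega'}+R_f, \tag{4}$$
*where $|\alpha|,|\alpha'|\le1$ and the* remainder *$R_f$ is an affine function of a single variable.*
3. *Each walk is assigned to at most $D$ ports.*

Suppose that we have $k\le m^2$ terms in $N$ variables. We construct a routing in rounds, each using only the terms that are still uncovered. We stop after $\lceil56\ln(m^2)\rceil$ rounds, or as soon as fewer than $16N\ell D$ terms are uncovered.

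**Groups.** At the start of a round, set aside fewer than $D$ terms, for this round only, so that the number remaining is divisible by $D$. Sort their ports by variable, and within each variable by increasing absolute coefficient. Cut this list into *groups* of $D$ consecutive ports. The number $G$ of groups satisfies $16N\ell\le G\le2k/D$.

Let $X^+$ be the cyclic successor of a group $X$. Call $X$ *regular* if it is not the last group and all ports of $X\cup X^+$ belong to one variable, which we denote by $p(X)$. Fewer than $2N$ groups are irregular. Let $s(X)$ be the largest absolute coefficient in $X$. If $X$ is regular, every port of $X^+$ has absolute coefficient at least $s(X)$.

**Steps.** A random step from $X$ moves to $X^+$ with probability $1/2$. Otherwise, it chooses a uniform port of $X^+$, traverses the term of that port, and moves to the group containing the mate. The total transition probability into any group is $1/2+D/(2D)=1$, so the uniform distribution is stationary.

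Steps can also be generated backward. From $Y$, move to the predecessor of $Y$ with probability $1/2$. Otherwise, choose a uniform port of $Y$ and move to the predecessor of its mate's group. Each walk has the same probability of being generated backward from its end as forward from its start.

**Hubs.** Choose $t$ uniformly from $\{0,\dots,\ell-1\}$. For each *scale* $j=0,\dots,\lceil\log(4G)\rceil$, choose $\lceil G/2^j\rceil$ groups, independently and uniformly, as *hubs*. From each hub of scale $j$, generate $2^{j+1}$ independent backward walks of $t$ steps. This makes $O(G\log m)$ walks. Keep those that visit only regular groups, including at both ends.

A term with ports in $Y$ and $Y'$ becomes covered if kept walks from $Y$ and from $Y'$ end in the same group. We assign such a pair of walks to its ports.

**Lemma 1.** *This construction yields a routing.*

**Proof.** Let $X_0,\dots,X_t$ be a kept walk. We show by induction on $i$ that
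$$s(X_0)\,p(X_0)=\sum\lambda f+\theta\,p(X_i)+\text{constant},$$
where the sum runs over the traversals so far, every $|\lambda|\le1$, and $|\theta|\le s(X_i)$. This is clear for $i=0$, and a move to $X_i^+$ preserves it.

Suppose instead that the next step traverses $f=\gamma+ap+a'p'$, where $p=p(X_i)$ and the port with coefficient $a$ lies in $X_i^+$. Then $|a|\ge|\theta|$. Put $\lambda=\theta/a$, reading $0/0$ as $0$. We have
$$\theta p=\lambda f-\lambda a'p'-\lambda\gamma,$$
with $p'=p(X_{i+1})$ and $|\lambda a'|\le s(X_{i+1})$. This completes the induction. The final sum $g_\omega=\sum\lambda f$ involves only $p(X_0)$ and $p(X_t)$, so it is a term.

For a covered term with coefficients $a$ in $Y$ and $a'$ in $Y'$, take $\alpha=a/s(Y)$ and $\alpha'=a'/s(Y')$. Subtracting $\alpha g_\omega+\alpha'g_{\omega'}$ cancels both ports and leaves only the variable of the common last group. This proves (4). Finally, a walk is assigned only to ports in its first group. ∎

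**Lemma 2.** *Each round covers, in expectation, at least $1/56$ of the uncovered terms.*

**Proof.** Let $\mu_X^t$ be the distribution reached in $t$ steps from $X$, and let $H_t$ be its entropy in nats, averaged over $X$. Let $X$ be uniform and let $X'$ be one random step from $X$. The distribution $\mu_X^{t+1}$ is the average of $\mu_{X'}^t$ over this step, and $X'$ is also uniform. Therefore,
$$H_{t+1}-H_t=\mathbf E\ \mathrm{KL}(\mu_{X'}^t\,\|\,\mu_X^{t+1}).$$
Over $0\le t<\ell$, these differences sum to at most $\ln G$. For our random $t$, Pinsker's inequality and concavity give
$$\mathbf E\ d_{TV}(\mu_{X'}^t,\mu_X^{t+1})\le\sqrt{\frac{\ln G}{2\ell}}\le\frac18,$$
where $d_{TV}$ is total variation distance.

Now choose a uniform port. Let $Y$ be its group, $Y'$ the group of its mate, and $X$ the predecessor of $Y$. Choosing between $Y$ and $Y'$ with a fair coin is exactly a random step from $X$. The triangle inequality thus gives $\mathbf E\,d_{TV}(\mu_Y^t,\mu_{Y'}^t)\le1/4$.

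Let $\nu_Y(Z)$ be the probability that a walk of $t$ steps from $Y$ visits only regular groups and ends in $Z$. Put $q(Z)=\min(\nu_Y(Z),\nu_{Y'}(Z))$. Each of $Y$ and $Y'$ is uniform, so a walk from either meets an irregular group with probability at most $2N\ell/G\le1/8$. Hence
$$\mathbf E\sum_Zq(Z)\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12.$$
For each scale $j$, let $S_j=\{Z:2^{-j}\le q(Z)<2^{1-j}\}$. Let $q^*$ be the sum of $q$ over all these sets. Every omitted group has $q(Z)<1/(4G)$, so $\mathbf E\,q^*\ge1/4$.

Fix the port and $t$, and suppose that a hub of scale $j$ falls in $S_j$. With probability at least $1-1/e$, its first $2^j$ walks include a kept walk from $Y$. Independently, the same holds for its other $2^j$ walks and $Y'$. Since $(1-1/e)^2>1/3$, each hub of scale $j$ covers the term with probability at least $|S_j|/(3G)$. Summed over all hubs, these probabilities amount to at least
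$$\sum_j\frac{2^{-j}|S_j|}{3}\ge\frac{q^*}6.$$
The hubs are independent and $q^*\le1$, so the term is covered with probability at least $1-e^{-q^*/6}\ge q^*/7$. We therefore cover at least $1/28$ of the participating terms in expectation. At least half of the uncovered terms participate. ∎

**Lemma 3.** *The construction takes time $O(k\log^3m)$ and produces at most $k/(4\rho)$ walks. The expected number of uncovered terms is at most $16N\ell D+1$. Each fixed term is traversed $O(\log^3m/D)$ times in expectation.*

**Proof.** There are $O(\log m)$ rounds, each with $O((k/D)\log m)$ walks. This gives the bound on walks when $c_0$ is large. To find the covered terms, list the walks starting in each group in order of their last group, and merge two such lists for each term. Each list is read $D$ times, for $O(k\log m)$ work per round. Sorting and generating the walks take $O(k\log^2m)$ time per round.

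Consider the number of uncovered terms, redefined as zero once it falls below $16N\ell D$. By Lemma 2, each round multiplies its expectation by at most $55/56$. Its final expectation is thus at most one.

Before any walks are discarded, each walk is stationary, because its hub is uniform. Each step therefore traverses a given participating term with probability $1/(GD)$. Multiplying by $\ell$ steps and $O(G\log m)$ walks gives $O(\log^2m/D)$ per round, conditional on the earlier rounds. ∎

## 5. ITERATED CONTRACTION

We next describe a *level*, which reduces sampling from a changing set of terms $F$ to sampling from a smaller set $F'$. A level works in *phases*. At the start of a phase, it brings its private copy of the Euler tours up to date, clusters the ports of $F$, and constructs a routing of the contracted forms.

A term present at the start of the phase *retires* when it is deleted or when one of its clusters ceases to be intact. A walk *dies* when a term that it traverses retires. A term stops being covered when it retires or when either of its walks dies. All terms of $F$ that are not covered, including those inserted during the phase, are *exposed*. Thus (4) holds at the current potentials for every covered term.

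We summarize the remainders of the covered terms one variable at a time. For a variable $p$, let $\varphi(p)=\sum|R_f(p)|$, summed over the remainders belonging to $p$. Let $B$ be the sum of their absolute slopes, and let $p^*$ minimize $\varphi$. Put $\psi(p)=\varphi(p^*)+B|p-p^*|$. The triangle inequality gives both $\varphi(p)\le\psi(p)$ and $B|p-p^*|\le\varphi(p)+\varphi(p^*)$. Hence
$$\varphi(p)\le\psi(p)\le3\varphi(p). \tag{5}$$

We store these remainders in a balanced tree ordered by their zeros. Each subtree records its sum of absolute slopes and its sum of absolute slopes times zeros. Constant remainders go in a second tree, with sums of absolute values. The point $p^*$ is a weighted median of the zeros, or is arbitrary if $B=0$. In time $O(\log m)$, we can delete a remainder, find $p^*$, evaluate $\varphi$, or draw a remainder with probability $|R_f(p)|/\varphi(p)$.

The set $F'$ has three kinds of terms. For each we define a randomized *lift*, which either returns a term of $F$ or fails.

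1. Each exposed term is copied into $F'$, in its original form. The copy lifts to that term.
2. Each live walk $\omega$ contributes $Dg_\omega$. To lift it, choose one of the $D$ ports in the first group of $\omega$ uniformly. If this port is assigned $\omega$ and its term $f$ is still covered, *nominate* $f$. Otherwise, fail.
3. Each variable $p$ contributes the two terms $\varphi(p^*)$ and $B(p-p^*)$. To lift either one, nominate each $f$ whose remainder belongs to $p$ with probability $|R_f(p)|/\psi(p)$. Fail with the remaining probability.

A nominated term $f$, with walks $\omega$ and $\omega'$, is returned with probability
$$\frac{|f|}{|g_\omega|+|g_{\omega'}|+|R_f|}.$$
Otherwise, the lift fails. These are valid probabilities by (4) and (5), and a lift takes time $O(\log m)$.

**Lemma 4.** *Consider a phase that starts with $k\le m^2$ terms, and whose insertions, deletions, and exchanges are fixed in advance. For some $\beta=O(\log^3m)$, the following hold.*

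1. *For every outcome of the routing and every $f\in F$, we have $\sum_{g\in F'}|g|\Pr[g\text{ lifts to }f]=|f|$.*
2. *At each moment, $\mathbf E\|F'\|\le\beta\|F\|$.*
3. *Initially, $\mathbf E|F'|\le k/\rho+\kappa$. At all times, $|F'|\le|F|+k/2+2$.*
4. *In expectation, an insertion or deletion causes at most $\beta$ changes to $F'$, and an exchange causes at most $\beta\kappa$. The expected times are $O(\beta\log m)$ and $O(\beta\kappa\log m)$.*

**Proof.** Part 1 is immediate for exposed terms. For a covered term, the sum of $|g|\Pr[g\text{ nominates }f]$ receives $|g_\omega|$ from one port, $|g_{\omega'}|$ from the other, and $|R_f|$ from the two summary terms. Multiplying by the probability of return gives $|f|$.

For part 2, let $\Gamma=\sum D|g_\omega|$, summed over the live walks. By (4), and because each walk serves at most $D$ ports, the absolute values of the remainders sum to at most $\Gamma+\sum_{f\text{ covered}}|f|$. By (5), it follows that $\|F'\|\le3\|F\|+4\Gamma$. Live walks traverse only unretired terms, which belong to $F$ and agree with their contracted forms. Therefore,
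$$\Gamma\le D\sum_{f\text{ unretired}}|f|\cdot(\text{number of traversals of }f).$$
Neither the set of unretired terms nor their values depend on the routing. Lemma 3 gives $\mathbf E\,\Gamma=O(\log^3m)\|F\|$.

For part 3, Lemma 3 and (2) bound the number of terms of the second and third kinds by $k/(4\rho)+2N\le k/(2\rho)+2$. The expected number of initially exposed terms is at most $16N\ell D+1\le k/(2\rho)+16\ell D+1$.

For part 4, an insertion causes one change. A deletion removes at most one copy and retires at most one term. An exchange affects at most two clusters, and so retires at most $2\kappa$ terms. By Lemma 3, a retirement kills $O(\log^3m/D)$ walks in expectation, and each death uncovers at most $D$ terms. Uncovering a term adds at most one copy and replaces two summary terms. Each of these actions takes time $O(\log m)$. ∎

We now stack levels until the remaining terms are few enough to evaluate directly.

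**Theorem 2.** *We can maintain a basis of (1) and a set $F$ of at most $m$ terms under insertions, deletions, and exchanges, and answer sampling queries. A query returns each $f\in F$ with probability exactly $|f|/\|F\|$, conditional on the past, or reports that $\|F\|=0$. The operations, and their number $s$, may depend on earlier answers. The expected total time, including initialization, is $(m+\mathbf E\,s)\Lambda$.*

**Proof.** Let $d=\lceil\log_\rho m\rceil$ and $F_0=F$. For $0\le i<d$, level $i$ maintains $F_{i+1}$ from $F_i$. Call each insertion, deletion, or exchange requested of the whole structure an *update*. Every exchange is reported to every level. Level $i$ starts a new phase after every $\rho^{d-i-1}$ updates. When it does, all deeper levels do too, and we rebuild them in order. By Lemma 4(3), we always have $|F_i|\le2^im\le m^2$.

To answer a query, evaluate all terms of $F_d$, and report zero if $\|F_d\|=0$. Otherwise, repeat the following *trial* until it succeeds: draw $g\in F_d$ with probability $|g|/\|F_d\|$, and lift it through all the levels. By Lemma 4(1), a trial returns $f\in F$ with probability $|f|/\|F_d\|$. The answer therefore has the required distribution, and the expected number of trials is $\|F_d\|/\|F\|$.

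Suppose first that the operations are fixed in advance. The input to level $i$ then depends only on the random choices of earlier levels, so Lemma 4 applies after conditioning on those choices. It gives $\mathbf E\|F_d\|\le\beta^d\|F\|$. Together with Lemma 4(1), this also shows that $\|F_d\|=0$ exactly when $\|F\|=0$, with probability one.

Let $a_i$ be the expected number of changes made to $F_i$ by one update, apart from rebuilding. Then $a_0\le1$ and $a_{i+1}\le\beta(a_i+\kappa)$. Thus every $a_i$ is at most $a=\kappa(2\beta)^d$. We claim that at each moment
$$\mathbf E|F_i|\le(2i+1)\,a\,\rho^{d-i}.$$
This holds for $i=0$. If it holds for $i$, then $F_{i+1}$ starts a phase with expected size at most $(2i+1)a\rho^{d-i-1}+\kappa$. During the phase, it gains at most $a\rho^{d-i-1}$ terms in expectation. This proves the claim.

Rebuilding level $i$, including its tours, therefore takes expected time $O(da\rho^{d-i}\log^3m)$. Summed over all levels, the amortized cost of an update is $O(d^2a\rho\log^3m)$. Initialization costs $O(m)$ times this amount, since $\rho^d\le\rho m$. A query takes expected time $O(da\log m+\beta^dd\log m)$. Because $d=O(\sqrt{\log m/\log\log m})$, the update and query bounds both have the form $\Lambda$.

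Finally, let the operations depend on earlier answers. Let $\mathcal R$ be the random choices used to construct routings. Trials use fresh randomness and change none of the sets $F_i$. For every value of $\mathcal R$, each answer has the same conditional distribution $|f|/\|F\|$. By induction, the sequence of operations and answers is independent of $\mathcal R$. Conditioning on any prefix of that sequence leaves the distribution of $\mathcal R$ unchanged, so the fixed-sequence bound applies to the next operation. Summing over the operations completes the proof. ∎

## 6. GENERALIZED FLOW

To implement the sampling rule, we keep one term for each nonbasic arc $e$. If $j$ is the slack at which $e$ is tight, the term is
$$2^{-h_j}u_e\Big(c_e-\sum_vA_{ve}\pi_v\Big).$$
Its absolute value is $2^{-h_j}|r_j|$, so a draw is one query. A change of height replaces one term. A pivot deletes one term, inserts one, and makes at most one exchange. Performing the pivots and the periodic optimality tests adds amortized time $O(\log m)$ per draw.

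**Theorem 3.** *Suppose that the generalized flow problem (1) has optimal value $\mathrm{OPT}$ and a feasible flow $x^\circ$ with $\sigma u\le x^\circ\le(1-\sigma)u$, where $\sigma>0$. Run the sampling rule from any feasible basis. For every $P$ and every $0<\varepsilon\le1$, the expected time until it has either made $P$ pivots or reached cost at most $\mathrm{OPT}+\varepsilon(c\cdot x^\circ-\mathrm{OPT})$ is*
$$\Big(P+m\log\frac1{\sigma\varepsilon}\Big)\Lambda.$$

**Proof.** Let $x^*$ be optimal, and let $w$ be the slack vector of $(1-\varepsilon)x^*+\varepsilon x^\circ$. Its entries lie in $[\sigma\varepsilon,1]$. A basis whose cost exceeds the stated threshold has a negative price, and by (3) it satisfies $\sum_jw_jr_j\le0$. It is therefore admissible. Theorem 1 bounds the expected number of draws, and each draw leads to $O(1)$ operations of Theorem 2. ∎

The algorithm is not given $x^\circ$, $\sigma$, $\varepsilon$, or $P$; these only describe the run. The hypothesis holds with $\sigma=1/4$ if each vertex has a pair of opposite artificial loops of sufficiently large capacity $K$, as in a big-$M$ start. Indeed, put every original arc at half capacity, and correct the imbalance $\eta_v$ at each vertex by giving its loops flows $(K\pm\eta_v)/2$.

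## 7. MINIMUM-COST FLOW

For ordinary networks, integrality removes the need for a strictly feasible flow and lets us continue to an exact optimum. We first eliminate degeneracy by a standard kind of perturbation, adapted to an arbitrary starting basis.

Let the network have $\nu=n+1$ vertices, including the root. Multiply all supplies and capacities by $2\nu^2$. Relax both bounds of each initial tree arc by $\nu$. Add one unit of supply at each nonroot vertex, to be absorbed by the root. The initial basis remains feasible.

All bounds are now divisible by $\nu$. In any basis, the flow on a tree arc is congruent modulo $\nu$ to plus or minus the number of vertices below it. No tree arc is therefore at a bound. Moreover, this flow differs from $2\nu^2$ times the original basic flow by at most $(\nu-1)+\nu(\nu-1)$, and each bound has moved by at most $\nu$. These amounts total less than $2\nu^2$. By integrality, every feasible basis of the perturbed network is feasible in the original one. Reduced costs are unchanged, so pivots and optimal bases carry over.

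**Theorem 4.** *Consider a connected minimum-cost flow network with integer data, whose costs and capacities have absolute value at most $W\ge2$. There is a randomized primal network simplex algorithm that, from any feasible basis, makes $O(nm\log(nW))$ pivots and halts at an optimal basis with probability one. For every $P$, the expected time until it has made $P$ pivots or halted is $(P+m\log W)\Lambda$.*

**Proof.** Perturb the network as above, translate the lower bounds to zero, and run the sampling rule. Every pivot now strictly decreases an integer objective. Thus a basis with a negative price costs at least $\mathrm{OPT}+1$.

Every reduced cost is the cost of a cycle, so $\sum_j|r_j|\le Q$ at all bases, for some $Q=(mW)^{O(1)}$. Let $x^*$ be optimal and put $w_j=z_j(x^*)+1/Q$. At any basis with a negative price, (3) gives $\sum_jw_jr_j\le-1+1=0$. Theorem 1 therefore applies, with $\delta=1/Q$, until the basis is optimal. At most $m$ further draws precede the test that halts the run. Theorem 2 gives the time bound, with the factor $\log m$ absorbed into $\Lambda$.

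If the run reaches $P_0=\lceil nm\log(nW)\rceil$ pivots, continue from the current basis with Orlin's rule [16]. In Tarjan's implementation [18], this finishes with $O(P_0)$ further pivots in time $O(P_0\log m)$. The switch affects the time bound only when $P\ge P_0$, and then it adds $O(P\log m)$. ∎

## 8. DUAL NETWORK SIMPLEX

A primal rule may accept any improving arc. A dual rule chooses only the leaving arc, and the entering arc must then minimize reduced cost across a cut. We show that this minimization can be forced to search for a negative triangle. The reduction is in the spirit of Disser and Skutella [8], who encoded hard problems in runs of Dantzig's rule. Our runs are short and do not depend on the rule.

Take a complete tripartite graph with $N$ vertices per part and polynomially bounded integer weights $w(i,j)$, $w(j,k)$, and $w(k,i)$. Double all weights and add one to each $w(i,j)$. This preserves the set of negative triangles and leaves no triangle of weight zero. Let $M$ bound the resulting absolute weights.

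We define $2N$ functions of time, the *signals* $y_i$ and $y'_j$, all initially zero. For $k=1,\dots,N$, perform four stages:

1. Raise each $y_i$ by $2M+w(k,i)$.
2. Raise each $y'_j$ by $4M-w(j,k)$.
3. Raise each $y_i$ to $6Mk$.
4. Raise each $y'_j$ to $6Mk$.

Signals rise one at a time, at unit speed, with a pause of one time unit before each rise. The starts and ends of the rises form $K=8N^2$ *events*, at distinct integer times $\tau_1<\dots<\tau_K$. Put $\tau_0=0$.

Consider $s_{ij}(\tau)=w(i,j)+2M+y_i(\tau)-y'_j(\tau)$. For each $k$, it starts positive, rises, falls to the weight of triangle $ijk$, rises, and falls back to its starting value. If there is no negative triangle, all $s_{ij}$ stay positive. Otherwise, one of them is negative at some event.

The network is uncapacitated. It has vertices $s$ and $t$, and the following arcs.

* There is an arc $(t,s)$ of cost zero.
* Each signal $y$ has a path $s=v_0,v_1,\dots,v_{4N}$. Its arcs have cost zero and point from odd to even indices. The $q$th event of $y$ owns $v_q$ and the path arc between $v_{q-1}$ and $v_q$.
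* If that event occurs at time $\tau$, it also owns a *trigger* arc. For odd $q$, this is $(v_q,t)$, with cost $\tau-y(\tau)$. For even $q$, it is $(s,v_q)$, with cost $y(\tau)$.
* For each $i$ and $j$, a *test* arc of cost $w(i,j)+2M$ leads from the end of the path of $y_i$ to the end of the path of $y'_j$.

The initial tree consists of $(t,s)$ and the path arcs. We choose the supplies so that its basic flow is $-K$ on $(t,s)$ and one on each path arc. The reduced cost of an arc $(v,v')$ is its cost plus $\pi_v-\pi_{v'}$. All potentials are initially zero and all costs are nonnegative, so this basis is dual feasible.

**Theorem 5.** *Let $\alpha\ge0$. Suppose that some dual network simplex algorithm, with any pivot rule, makes $P$ pivots or halts in expected time $O((P+m)m^\alpha)$, from any given dual feasible basis of an uncapacitated network with polynomially bounded integer data. Then negative triangles in $N$-vertex graphs with polynomially bounded integer weights can be detected in expected time $O(N^{2+2\alpha})$.*

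**Proof.** The general problem reduces to the tripartite one by taking three copies of the vertices and giving missing edges a large weight. Run the algorithm on the network above. We claim that, after $h\le K$ pivots in which no test arc has entered, the following hold.

* The arcs that have entered are the triggers of events $1,\dots,h$. If $h\ge1$, the arcs that have left are $(t,s)$ and the path arcs of events $1,\dots,h-1$.
* We have $\pi_s=0$ and $\pi_t=\tau_h$. On the path of a signal $y$, the last vertex and all vertices of future events have potential $y(\tau_h)$.

These statements hold for $h=0$, when $(t,s)$ is the only infeasible arc.

To find the basic flow for $h\ge1$, associate with each event a route from $s$ to $t$. The route takes a trigger to the even end of the event's path arc, unless that end is $s$. It then crosses the path arc backward, and takes a trigger from the odd end to $t$. Start with flow one on every path arc and zero elsewhere. Send one unit along each of the first $h-1$ routes, and $K-h+1$ units along route $h$. The result meets the supplies and is supported on the tree, so it is the basic flow. For $h<K$, its only negative entry is $h-K$, on the path arc of event $h$. Every rule must remove that arc. For $h=K$, the basis is optimal.

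Removing the infeasible arc splits the tree. The side of $t$ consists of $t$, the odd vertices of past events, and the remaining path of the signal that is rising, if there is one. The dual step raises the potentials on this side. As $\pi_t=\tau$ increases toward $\tau_{h+1}$, the vertices named in the claim continue to follow their signals.

Every arc that has left points away from the side of $t$, so none of them blocks the step. An unused trigger with event time $\tau'$ has reduced cost $(\tau'-y(\tau'))-(\tau-y(\tau))$ if it starts a rise, and $y(\tau')-y(\tau)$ if it ends one. In both cases, this first vanishes at $\tau=\tau'$. The test arcs have reduced costs $s_{ij}(\tau)$. Thus either a test arc enters or the trigger of event $h+1$ does, which proves the claim.

If there is no negative triangle, no test arc ever becomes tight. If there is one, then entering all $K$ triggers in order would violate dual feasibility, so a test arc enters within the first $K$ pivots. Observing these pivots decides the problem. Both $K$ and $m$ are $O(N^2)$. ∎

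Truly subcubic algorithms for negative triangles are now known [2], so Theorem 5 does not show that the $O(\sqrt m)$ dual bound of [10] is optimal. It does show that a dual analogue of Theorem 4 would bring the exponent of the negative triangle problem down to two.

### Notes

1. We prove no polynomial bound on the number of pivots made by the sampling rule itself. The pivot count in Theorem 4 comes from the switch to Orlin's rule. For degenerate generalized flows, Theorem 3 holds as stated but does not assert termination.
2. The overhead $\Lambda$ comes from losing a factor $O(\log^3m)$ at each level of Section 5. We do not know whether Theorem 2 holds with polylogarithmic overhead. Any such improvement would carry over to Theorems 3 and 4.
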